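\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Unif}{\textit{Unif}}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the VC-Dimension Bounds\\ for Relational Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A relational learner often sees only the substructure that a uniformly sampled
set of domain elements induces in a larger structure. Ku\v{z}elka, Wang and
Schockaert bounded the error of statistics estimated from such a sample in terms
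of the VC-dimension of the hypothesis class. We give a short proof of both their
expected-error bound and their tail bound, with better constants. We generate the
sample so that the error of every hypothesis is the conditional expectation of a
sum with independent random signs. Jensen's inequality and the Sauer--Shelah
lemma then suffice. No concentration, symmetrization or comparison theorem is
assumed.
\end{abstract}

\section{Introduction}

Training data in statistical relational learning often consist of a single piece
of a large structure. We may, for instance, pick $n$ users of a social network at
random and record all relationships among them. To estimate how often a property
holds for groups of $k$ users in the whole network, we count how often it holds
for groups of $k$ sampled users. These groups overlap and the users are drawn
without replacement, so results about independent data do not apply directly.

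Ku\v{z}elka, Wang and Schockaert \cite{kws} showed that such estimates are still
accurate uniformly over any hypothesis class of small VC-dimension, with
$\lfloor n/k\rfloor$ acting as the sample size. In this paper we prove their two
theorems from one identity, which holds by symmetry. The argument takes about a
page, and the only result it quotes is the Sauer--Shelah lemma. It also improves
the exponent in the tail bound by a factor of four.

\section{Preliminaries}

We keep the setting and notation of \cite{kws}. Logarithms are natural.

\subsection{Relational Learning Setting}

Fix a function-free first-order language $\cL$. A \emph{relational example}
$\Upsilon=(\cA,\cC)$ consists of a finite set $\cC$ of constants and the set
$\cA$ of those ground atoms over $\cC$ that are true. For $\cS\subseteq\cC$, the
\emph{fragment} $\Upsilon\langle\cS\rangle$ has constants $\cS$ and retains the
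atoms of $\cA$ whose constants all lie in $\cS$. We write $\Omega(\cL,k)$ for the
set of examples with $k$ constants and $\Unif(\cC,k)$ for the uniform
distribution on the size-$k$ subsets of $\cC$. A \emph{hypothesis} is a function
$f:\Omega(\cL,k)\to\{0,1\}$, such as the truth value of a first-order theory.

\begin{definition}[Probability of a hypothesis]
For $\Upsilon=(\cA,\cC)$ with $|\cC|\ge k$, let
$Q_{\Upsilon,k}(f)=\E_{\cS\sim\Unif(\cC,k)}[f(\Upsilon\langle\cS\rangle)]$.
\end{definition}

\begin{definition}[Sampling and uniform error]\label{def:setting}
Fix a \emph{global example} $\aleph=(\cA_\aleph,\cC_\aleph)$, integers
$1\le k\le n\le|\cC_\aleph|$ and a non-empty class $\cH$ of hypotheses. The
\emph{training example} is $\Upsilon=\aleph\langle\cC_\Upsilon\rangle$, where
$\cC_\Upsilon\sim\Unif(\cC_\aleph,n)$. We put
\[
m=\lfloor n/k\rfloor,\qquad
Z=\sup_{f\in\cH}\left|Q_{\aleph,k}(f)-Q_{\Upsilon,k}(f)\right|.
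\]
\end{definition}

\subsection{VC-Dimension}

\begin{definition}[VC-dimension]
A set $\mathcal{X}\subseteq\Omega(\cL,k)$ is \emph{shattered} by $\cH$ if every
function $\mathcal{X}\to\{0,1\}$ is the restriction of a member of $\cH$. The
\emph{VC-dimension} of $\cH$ is the maximum size of a shattered set.
\end{definition}

\noindent The Sauer--Shelah lemma \cite{sauer,shelah} states that if $\cH$ has
VC-dimension $d$, then for any $\Gamma_1,\dots,\Gamma_t\in\Omega(\cL,k)$, not
necessarily distinct, there are at most $\sum_{j=0}^d\binom{t}{j}$ different
vectors $(f(\Gamma_1),\dots,f(\Gamma_t))$ with $f\in\cH$. We need it for $t=2m$
and write
\[
G=\sum_{j=0}^{d}\binom{2m}{j}.
\]
If $1\le d\le 2m$, the binomial theorem gives
$(\frac{d}{2m})^d\,G\le(1+\frac{d}{2m})^{2m}\le e^d$, so
\begin{equation}\label{eq:G}
G\le(2em/d)^d\qquad\text{for }1\le d\le 2m.
\end{equation}

\section{Motivation}

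Bounds on $Z$ control the estimation error in relational marginal problems
\cite{marginal} and the number of wrong inferences in PAC-reasoning \cite{pac}.
The bounds of \cite{kws} look like those for independent data, but their
derivation is considerably longer. It rests on four ingredients:
\begin{enumerate}
\item a procedure that simulates $m$ independent fragments of $\aleph$ inside
$\Upsilon$, verified by counting injective functions;
\item an approximation of $Q_{\Upsilon,k}$ by $q$ runs of that procedure, with
Hoeffding's inequality, a union bound and a limit $q\to\infty$;
\item two classical VC inequalities for independent data, one for the expectation
and one for the tail;
\item a lemma that turns a tail bound into a bound on the moment-generating
function, through a moment series and a Gaussian integral.
\end{enumerate}
We draw the independent fragments first and build $\Upsilon$ around them. Their
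independence then holds by construction, which removes the counting in the first
item. An exact conditional expectation replaces the second. If each fragment is
chosen from a pair by a coin toss, the same conditional expectation bounds the
moment-generating function directly, so the last two items are not needed either.

\section{Summary of the Results}

Our first theorem concerns the expected error.

\begin{theorem}\label{thm:mean}
In the setting of Definition~\ref{def:setting}, if $\cH$ has finite VC-dimension
$d$, then
\[
\E[Z]\le\sqrt{\frac{2\log(2G)}{m}}.
\]
\end{theorem}

\noindent The second is the tail bound.

\begin{theorem}\label{thm:tail}
Under the same assumptions, for every $\varepsilon>0$,
\[
P[Z\ge\varepsilon]\le 2G\exp\left(-\frac{m\varepsilon^2}{2}\right).
\]
\end{theorem}

\noindent Theorems 1 and 2 of \cite{kws} follow, with their exact constants.

\begin{corollary}\label{cor:kws}
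If $1\le d\le 2m$ and $0<\varepsilon\le1$, then
\begin{align}
\E[Z]&\le 2\sqrt{\frac{2d\log(2em/d)}{m}},\label{eq:kws1}\\
P[Z\ge\varepsilon]&\le\exp\left(-\frac{m\varepsilon^2}{4}\right)
+\varepsilon\sqrt{8\pi m}\left(\frac{2em}{d}\right)^{d}
\exp\left(-\frac{m\varepsilon^2}{8}\right).\label{eq:kws2}
\end{align}
\end{corollary}

\noindent The range $1\le d\le 2m$ is implicit in \cite{kws}, where the classical
VC inequality is used with the estimate \eqref{eq:G} built in. Nothing is lost by
stating it. When $d>2m$, each of \eqref{eq:kws1} and \eqref{eq:kws2} either holds
trivially or has a counterexample, depending on $m$, $d$ and $\varepsilon$.
Appendix~\ref{app:range} proves this and also treats $d=0$.

\section{Related Work}

The closest work is \cite{kws}, which contains the only earlier proof of
\eqref{eq:kws1} and \eqref{eq:kws2} that we know of. The idea of coupling
$\Upsilon$ with $m$ independent fragments is due to Ku\v{z}elka, Wang, Davis and
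Schockaert \cite{marginal}, who applied it to finite hypothesis classes in
\cite{pac}. Our kept sets in Section~\ref{sec:planting} form their coupling,
generated in the opposite order.

In statistical terms, $Q_{\Upsilon,k}(f)$ is a U-statistic of a sample drawn
without replacement. For $k=1$, Hoeffding \cite{hoeffding} showed that it is
dominated in the convex order by an average of independent terms. Luh and
Pippenger \cite{luh} reproved this by a coupling and Jensen's inequality, and
Ben-Hamou, Peres and Salez \cite{benhamou} used a version in which the independent
sample is drawn first. Blanc \cite{blanc} proved the convex comparison with $m$
independent terms for every $k$. Part of Lemma~\ref{lem:identity} is a coupling
form of that comparison, and we claim no priority for it.\footnote{We rely on the
account of Blanc's theorem in \cite{floor}. Its proof may well use the same
coupling.} Ai, Ku\v{z}elka and Wang \cite{akw} obtained Hoeffding and Bernstein
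inequalities in this setting, and Ai, Chen, Ku\v{z}elka and Wang \cite{floor}
recently replaced $\lfloor n/k\rfloor$ by $n/k$ in them. These inequalities
concern one hypothesis at a time. A union bound over the behaviours of $\cH$ on
$\aleph$ would make them depend on $|\cC_\aleph|$, which the bounds above do not.

Our other devices are classical. The use of a second sample goes back to Vapnik
and Chervonenkis \cite{vc}. Random signs, and bounding the exponential of a
maximum by a sum of exponentials, are textbook tools \cite{dl}.
Cl\'emen\c{c}on, Lugosi and Vayatis \cite{clv} applied Jensen's inequality and
symmetrization to suprema of U-statistics of independent observations. Our
contribution is to put the coupling, the second sample and the signs into one
experiment. A single use of Jensen's inequality then does the work of both the
reduction to independent data and the symmetrization.

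\section{Derivation of the Bounds}

Section~\ref{sec:planting} describes the experiment and proves the identity.
Section~\ref{sec:mgf} turns it into a bound on the moment-generating function of
$Z$, from which Section~\ref{sec:finish} reads off all the results. For a
size-$k$ set $\cS\subseteq\cC_\aleph$ we abbreviate $f(\aleph\langle\cS\rangle)$
to $f(\cS)$. The probability space is finite throughout.

\subsection{Planting Independent Samples}\label{sec:planting}

Consider the following experiment.
\begin{enumerate}
\item Draw $2m$ sets $\cS_1^{+},\cS_1^{-},\dots,\cS_m^{+},\cS_m^{-}$ from
$\Unif(\cC_\aleph,k)$ and $m$ uniform signs
$\sigma_1,\dots,\sigma_m\in\{+1,-1\}$, all independently.
\item From the $i$-th pair, \emph{keep} $\cT_i=\cS_i^{\sigma_i}$ and
\emph{discard} $\cT_i'=\cS_i^{-\sigma_i}$.
\item Choose $\cC_\Upsilon$ uniformly among the size-$n$ subsets of $\cC_\aleph$
that contain $\cT_1\cup\dots\cup\cT_m$, and let
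$\Upsilon=\aleph\langle\cC_\Upsilon\rangle$.
\end{enumerate}
The last step is possible because the union has at most $mk\le n$ elements. For a
hypothesis $f$, let $v_f\in\{-1,0,1\}^m$ be the vector with coordinates
$f(\cS_i^{+})-f(\cS_i^{-})$.

\begin{lemma}\label{lem:identity}
In this experiment $\cC_\Upsilon\sim\Unif(\cC_\aleph,n)$, and every hypothesis $f$
satisfies
\[
\E[\sigma\cdot v_f\mid\cC_\Upsilon]
=m\left(Q_{\Upsilon,k}(f)-Q_{\aleph,k}(f)\right).
\]
\end{lemma}

\begin{proof}
For each value of $\sigma$, step 2 only reorders the $2m$ sets. Hence the kept and
discarded sets are again independent and uniform. Step 3 uses only the kept sets,
so $(\cT_1',\dots,\cT_m')$ is independent of $\cC_\Upsilon$, and
\[
\E[f(\cT_i')\mid\cC_\Upsilon]=Q_{\aleph,k}(f).
\]

The experiment treats all constants alike, so the distribution of
$(\cT_i,\cC_\Upsilon)$ is invariant under permutations of $\cC_\aleph$. Its values
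are pairs $\cT\subseteq\cC$ with $|\cT|=k$ and $|\cC|=n$. Any such pair is mapped
to any other by some permutation, so all of them are equally likely. Therefore
$\cC_\Upsilon$ is uniform and, given $\cC_\Upsilon$, the set $\cT_i$ is a uniform
size-$k$ subset of it. As $\aleph\langle\cT_i\rangle=\Upsilon\langle\cT_i\rangle$,
this gives
\[
\E[f(\cT_i)\mid\cC_\Upsilon]=Q_{\Upsilon,k}(f).
\]
It remains to note that $\sigma\cdot v_f=\sum_{i=1}^m(f(\cT_i)-f(\cT_i'))$.
\end{proof}

\noindent The kept sets need not be independent once $\cC_\Upsilon$ is given, as
the next example shows. This does no harm, because the identity involves only
their individual conditional distributions.

\begin{example}
Let $\cC_\aleph=\{a,b,c\}$, $k=1$ and $n=m=2$. Given $\cC_\Upsilon=\{a,b\}$, the
kept constants are $(a,b)$ or $(b,a)$ with probability $1/3$ each, and $(a,a)$ or
$(b,b)$ with probability $1/6$ each. They are dependent, but each is uniform on
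$\{a,b\}$.
\end{example}

\subsection{Bounding the Moment-Generating Function}\label{sec:mgf}

\begin{lemma}\label{lem:mgf}
For every $\lambda>0$ we have $\E[e^{\lambda mZ}]\le 2G\,e^{m\lambda^2/2}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:identity} we may generate $\Upsilon$ by the experiment above.
Let
\[
V=\{\pm v_f: f\in\cH\},\qquad W=\sum_{v\in V}e^{\lambda\,\sigma\cdot v}.
\]
For every $f\in\cH$ and either sign, Lemma~\ref{lem:identity} and Jensen's
inequality give
\[
e^{\pm\lambda m(Q_{\Upsilon,k}(f)-Q_{\aleph,k}(f))}
\le\E\left[e^{\pm\lambda\,\sigma\cdot v_f}\mid\cC_\Upsilon\right]
\le\E[W\mid\cC_\Upsilon].
\]
The right-hand side depends on neither $f$ nor the sign. Thus
$e^{\lambda mZ}\le\E[W\mid\cC_\Upsilon]$, and so $\E[e^{\lambda mZ}]\le\E[W]$.

The set $V$ is determined by the $2m$ sets $\cS_i^{\pm}$. It is therefore
independent of $\sigma$, and $|V|\le 2G$ by the Sauer--Shelah lemma. Since
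$|v_i|\le1$ and $\cosh x\le e^{x^2/2}$,
\[
\E[W\mid V]=\sum_{v\in V}\prod_{i=1}^m\cosh(\lambda v_i)
\le 2G\,e^{m\lambda^2/2}.\qedhere
\]
\end{proof}

\subsection{From the Moment-Generating Function to the Bounds}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Since $e^{\lambda m\E[Z]}\le\E[e^{\lambda mZ}]$, Lemma~\ref{lem:mgf} gives
$\E[Z]\le\frac{\log(2G)}{\lambda m}+\frac{\lambda}{2}$. Take
$\lambda=\sqrt{2\log(2G)/m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
By Markov's inequality and Lemma~\ref{lem:mgf} with $\lambda=\varepsilon$,
\[
P[Z\ge\varepsilon]\le e^{-m\varepsilon^2}\,\E[e^{\varepsilon mZ}]
\le 2G\,e^{-m\varepsilon^2/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kws}]
Let $K=(2em/d)^d$. Then $K\ge e^d>2$, and $G\le K$ by \eqref{eq:G}. Hence
$\log(2G)\le2\log K$, and Theorem~\ref{thm:mean} gives \eqref{eq:kws1} with a
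factor $\sqrt2$ to spare.

With $x=\varepsilon\sqrt m$, the right-hand side of \eqref{eq:kws2} is
$e^{-x^2/4}+\sqrt{8\pi}\,xKe^{-x^2/8}$. If $x\ge1$, the second term is at least
$2Ge^{-x^2/2}$, and Theorem~\ref{thm:tail} applies. If $x<1$, the first term is at
least $1-x$ and the second is at least $5e^{-1/8}x\ge x$, so their sum is at
least~$1$.
\end{proof}

\section{Concluding Remarks}

We have obtained both bounds of \cite{kws} from a single sampling experiment. The
same experiment covers the realizable case, which was left as future work in
\cite{kws} and was treated for finite classes in \cite{pac}. For $\varepsilon>0$,
\[
P\left[\exists f\in\cH:\ Q_{\Upsilon,k}(f)=0\text{ and }
Q_{\aleph,k}(f)\ge\varepsilon\right]\le G\,(1+\varepsilon)^{-m}.
\]
To see this, let $W'$ be the sum of $\prod_{i=1}^m(1-p(\cT_i))(1+p(\cT_i'))$ over
the at most $G$ restrictions $p$ of members of $\cH$ to the sets $\cS_i^{\pm}$.
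Averaging the $i$-th factor over $\sigma_i$ gives $1-p(\cS_i^+)p(\cS_i^-)\in[0,1]$,
so $\E[W']\le G$. Now fix a value of $\cC_\Upsilon$ for which some $f$ as above
exists. This $f$ vanishes on all kept sets, and the discarded sets remain
independent and uniform. Hence $\E[W'\mid\cC_\Upsilon]\ge(1+\varepsilon)^m$, and
Markov's inequality gives the claim.

Our bounds do not improve as $n$ approaches $|\cC_\aleph|$, although $Z=0$ when
the two are equal. Bounds that reflect the size of the domain are known for a
single hypothesis \cite{serfling}. We do not know whether a uniform version has an
equally short proof.

\appendix

\section{The Remaining Values of $d$}\label{app:range}

Theorems~\ref{thm:mean} and~\ref{thm:tail} hold for every finite $d$. This
appendix, which the proofs above do not use, describes what happens to the
expressions \eqref{eq:kws1} and \eqref{eq:kws2} outside the range $1\le d\le2m$.

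\paragraph{The case $d>2m$.}
Either inequality is trivial when its right-hand side is at least $1$. Inequality
\eqref{eq:kws2} is also trivial for $\varepsilon=1$, because $Z<1$ always. Indeed,
the supremum defining $Z$ ranges over finitely many values, and an error of $1$
would require $Q_{\aleph,k}(f)\in\{0,1\}$, in which case the error is $0$.

In all other cases the inequality has a counterexample or is undefined. Take
$k=1$, $n=m$ and $|\cC_\aleph|=N\ge d$. For each $A\subseteq\cC_\aleph$ with
$|A|\le d$, let $f_A(\Gamma)=1$ exactly when the single constant of $\Gamma$
belongs to $A$. These hypotheses form a class of VC-dimension $d$. The choice
$A=\cC_\Upsilon$ shows that $Z\ge1-m/N$ for every sample. As $N$ grows, $\E[Z]$
tends to $1$, and for each $\varepsilon<1$ we eventually have
$P[Z\ge\varepsilon]=1$. So no right-hand side below $1$ is valid.

Such right-hand sides do occur: that of \eqref{eq:kws2} tends to
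$e^{-m\varepsilon^2/4}<1$ as $d\to\infty$. Some restriction on $d$ is therefore
necessary.

\paragraph{The case $d=0$.}
Here $\cH$ has one member and $G=1$. If $(2em/d)^d$ is read as $1$, the proof of
\eqref{eq:kws2} applies unchanged with $K=1$. The same reading turns
\eqref{eq:kws1} into $\E[Z]\le0$, which fails whenever $n=k$ and
$0<Q_{\aleph,k}(f)<1$.

\end{document}
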